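# On the Number of Measurements for Restricted Isometry of CP Tensors with Bounded Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many linear measurements are needed for a *restricted isometry property* (R.I.P.) on real $I\times\cdots\times I$ tensors of order $N$, CP rank at most $F$ and condition number at most $\tau$. Ibrahim, Fu and Li showed that $O(FIN\log(N\tau))$ subgaussian measurements suffice at constant distortion. We prove a lower bound for all linear maps, and we give a new construction. Fix a distortion $\delta\le 1/20$, let $2\le F\le I$ and $\tau\ge (F/\delta)^2$, and put $b=\min\{N,2\log_2\tau\}$. The optimal number of measurements is then of order $FIb\log\frac{eN}{N-b+1}$, up to a factor $O(\log\log(F/\delta))$ and an additive term $O(FI^2\log I)$. For fixed $I$, this determines the joint dependence on $N$ and $\tau$. For fixed $I$ and finite $\tau$, the optimum stays bounded as $N$ grows, so it can lie far below the number of model parameters. The construction also shows that an R.I.P. on well-conditioned tensors does not by itself imply recoverability.

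## 1. Introduction

A linear sensing system observes a signal $X$ through $y=\Phi X\in\mathbb R^M$. When $X$ belongs to a low-dimensional model, the usual way to analyze the system is to show that $\Phi$ nearly preserves norms on the model. For low-rank matrices, this takes a number of measurements proportional to the number of parameters [2].

For the *canonical polyadic decomposition* (CPD), Ibrahim, Fu and Li [1] introduced a condition number of the latent factors. For tensors of rank at most $F$ and condition number at most $\tau$, they proved an R.I.P. with distortion $\delta$ from

$$M=O\big(\delta^{-2}FIN\log(N\tau)\big)\tag{1}$$

subgaussian measurements. The model has about $FIN$ parameters, so one might expect that only the logarithm in (1) can be improved.

In this work, we show that the order $N$ itself can be replaced by roughly $\log\tau$, at an additive cost that depends on neither. A bound on the condition number forces any two rank-one terms to be nearly orthogonal in most modes, so $O(\log\tau)$ modes suffice to separate them. The remaining modes can be multiplied together in a Clifford algebra. This preserves norms, and the product lies in a group whose dimension does not depend on $N$.

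We also show that, for $2\le F\le I$, fixed $\delta\le1/20$ and $\tau\ge(F/\delta)^2$, no linear map improves the resulting dependence on $N$ and $\tau$. The usual packing argument is unavailable, because the difference of two well-conditioned tensors can have a condition number exponential in $N$. We use a topological obstruction instead, supplemented by a decoupling argument near $\tau=2^{N/2}$.

## 2. Problem Statement and Background

### 2.1 Tensor Preliminaries

Throughout, $N,I\ge2$, and tensors in $(\mathbb R^I)^{\otimes N}$ are identified with vectors. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor and the operator norm of a matrix. The letters $c,C$ denote positive absolute constants, and $[n]=\{1,\dots,n\}$.

A decomposition $X=\sum_{f=1}^R a_{1,f}\otimes\cdots\otimes a_{N,f}$ has factors $A_n=[a_{n,1},\dots,a_{n,R}]$. Following [1], its condition number is

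$$\kappa=\frac{\prod_{n=1}^N\|A_n\|}{\sigma_{\min}(A_1\odot\cdots\odot A_N)}.$$

Here $\odot$ is the Khatri–Rao product, so the matrix in the denominator has the $R$ rank-one terms as its columns.

Let $\mathcal S_{F,\tau}$ be the set of tensors having a decomposition with $R\le F$ and $\kappa\le\tau$. Nonzero rank-one tensors have $\kappa=1$. We let $\mathcal S_{F,\infty}$ consist of all tensors of rank at most $F$.

### 2.2 The Measurement Problem

A matrix $\Phi$ has the $\delta$-R.I.P. on a set if every $X$ in the set satisfies

$$(1-\delta)\|X\|^2\le\|\Phi X\|^2\le(1+\delta)\|X\|^2.\tag{2}$$

We study $M^\star=M^\star(N,I,F,\tau,\delta)$, the least number of rows of a real matrix with the $\delta$-R.I.P. on $\mathcal S_{F,\tau}$.

Our bounds also hold if only decompositions of minimal length are admitted. Indeed, the lower bounds use only decompositions with $R\le I$ and $\kappa<\tau$. An arbitrarily small perturbation gives all their factors full column rank, which makes the length minimal, and (2) passes to limits.

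### 2.3 Related Work

**Upper bounds.** Covering arguments give R.I.P. bounds for the Tucker, hierarchical Tucker and tensor train formats [3], and for CP tensors with restricted factors [1], [4]. Zhang and Kileel [5] removed the restrictions on the factors by bounding covering numbers of polynomial images. All these bounds are at least of the order of the parameter count.

**Lower bounds.** For matrices, the parameter count is optimal [2]. Lin and Lu [6] use a packing of $\exp(cN\log N)$ rank-one tensors to bound injective norms from below. The same geometry underlies our Proposition 4. We know of no earlier lower bound that depends on $\tau$.

**Tools.** Norm-preserving products go back to Hurwitz and Radon; see [7] for their use in constructing orthogonal tensors. Appendix C uses a rank condition similar to that of subspace designs [8], a variant of the scaling of Barthe and Forster [9], [10], and an obstruction familiar from $k$-regular maps [11]. Proposition 2 is a routine combination of [12] and [13], in the spirit of [5], and is included for completeness.

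## 3. Main Result

### 3.1 The Optimal Number of Measurements

**Theorem 1.** *Let $N\ge2$, $2\le F\le I$, $0<\delta\le1/20$ and $(F/\delta)^2\le\tau\le\infty$. Put*

$$b=\min\{N,2\log_2\tau\},\qquad \Lambda=b\log\frac{eN}{N-b+1}.$$

*Then*

$$c\,FI\Lambda\ \le\ M^\star\ \le\ C\delta^{-2}FI\Big(\Lambda+b\log\log\frac F\delta+I\log I\Big).$$

*In addition, $M^\star\le C\delta^{-2}FIN\log N$.*

Under these hypotheses, and with $\delta$ fixed, we obtain the following.

- If $I^I\le\tau\le2^{N/4}$, then $M^\star$ is of order $FI\log\tau$, up to a factor $\log\log(F/\delta)$. Up to the same factor, this improves (1) by at least a factor of order $N$.
- If $\tau\ge2^{N/2}$, then $M^\star=\Theta(FIN\log N)$. In particular, on all tensors of rank at most $F$, no linear map attains the parameter count as $N$ grows.
- If $I$ is fixed, then $M^\star=\Theta(\Lambda)$ uniformly in $N$ and $\tau$, including the transition between these two ranges.

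### 3.2 Proof of Theorem 1

The construction uses the condition number only through the following fact.

**Lemma 1.** *Suppose that a decomposition has $\kappa\le\tau<\infty$. Fix $f\ne f'$, and let $\gamma_n$ be the absolute cosine of the angle between $a_{n,f}$ and $a_{n,f'}$. Then $\sum_n\gamma_n\le2\log_2\tau$.*

*Proof.* With a suitable sign,

$$\|A_n\|^2\ge\tfrac12\|a_{n,f}\pm a_{n,f'}\|^2\ge\|a_{n,f}\|\,\|a_{n,f'}\|(1+\gamma_n).$$

The denominator of $\kappa$ is at most the norm of either rank-one term. Hence $\tau^2\ge\prod_n(1+\gamma_n)\ge2^{\sum_n\gamma_n}$. ∎

The next four propositions are proved in the appendices.

**Proposition 1.** *Let $1\le k\le L\le N$ be integers, and let $F\ge1$, $0<\delta<1$ and $0\le\mu\le1$ satisfy $F\mu^k\le\delta/10$. There is a matrix with at most*

$$C\delta^{-2}FI\big(L\log(2k)+I\log I\big)$$

*rows that satisfies (2) for every $X=\sum_{f\le R}\lambda_f\bigotimes_n a_{n,f}$ with $R\le F$, unit vectors $a_{n,f}$, and*

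$$\frac1L\sum_{n=1}^L|\langle a_{n,f},a_{n,f'}\rangle|\le\mu\qquad(f\ne f').\tag{3}$$

**Proposition 2.** *For $F\ge1$, $0<\delta<1$ and $\tau=\infty$, we have $M^\star\le C\delta^{-2}FIN\log N$.*

**Proposition 3.** *Let $2\le F\le I$ and $\delta\le1/2$. If $\beta$ is an integer with $1\le\beta\le N/2$ and $\tau>5F2^{\beta/2}$, then $M^\star\ge FI\beta/15$.*

**Proposition 4.** *There is an absolute constant $K\ge3$ with the following property. If $2\le F\le I$, $\delta\le1/20$, $1\le s\le N/K$ and $\tau^2\ge2^{N+1-s}$, then $M^\star\ge cFIN\log(eN/s)$.*

*The lower bound in Theorem 1.* Put $s=N-b+1$. If $s\le N/K$, apply Proposition 4. Otherwise $\Lambda\le b\log(eK)$, and we apply Proposition 3 with $\beta=\lfloor b/2\rfloor\ge b/4$. This is allowed because $2^{\beta/2}\le\sqrt\tau$ and $20F\le\sqrt\tau$.

*The upper bounds.* The last assertion follows from Proposition 2. For the other, put $t=\log(10F/\delta)$, so that $1<t\le2\log_2\tau$.

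If $N-b<t$, then $N\le2b$ and

$$\log N\le\log\frac N{N-b+1}+\log(t+1).$$

In this case Proposition 2 suffices.

If $N-b\ge t$, then $b=2\log_2\tau\ge t$. Take

$$L=\min\{N,\lceil2b\rceil\},\qquad \mu=\frac bL,\qquad k=\Big\lceil\frac{tL}{L-b}\Big\rceil.$$

Since $L-b\ge t$, we have $k\le L$. Also $\mu^k\le e^{-k(1-\mu)}\le\delta/(10F)$, and Lemma 1 gives (3) on $\mathcal S_{F,\tau}$. Finally, $L\le3b$ and

$$\frac L{L-b}\le\max\Big\{2,\frac N{N-b}\Big\}\le\frac{2N}{N-b+1}.$$

Thus $L\log(2k)\le C(\Lambda+b\log t)$, and Proposition 1 completes the proof. ∎

## 4. An Example: R.I.P. without Recoverability

In the arXiv version of [1], recovery of a tensor in $\mathcal S_{F,\tau}$ is deduced from the R.I.P. on $\mathcal S_{2F,\tau}$. That implication fails for general linear maps.

**Corollary 1.** *Let $F\ge1$, $1\le\tau<\infty$ and $0<\delta<1$. Put $k=\lceil\log_2(20F/\delta)\rceil$ and $L=\max\{k,\lceil4\log_2\tau\rceil\}$. If $N\ge L+2$, there is a matrix with the $\delta$-R.I.P. on $\mathcal S_{2F,\tau}$ under which every nonzero tensor of rank at most $F$ has the same measurements as another tensor of rank at most $F$.*

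*Proof.* Apply Lemma 1 and Proposition 1 with rank $2F$ and $\mu=1/2$. The map built in Appendix A sees the last two vectors $x,y$ of a rank-one term only through their Clifford product.

Take a plane containing $x$ and $y$, with orthonormal basis $u,v$. In this plane, the product is $\langle x,y\rangle+\det(x,y)\,uv$. Rotating both vectors by a right angle preserves this product and changes $x\otimes y$. Apply the rotation to one nonzero term of the tensor. ∎

For a rank-one signal, both competing tensors have $\kappa=1$. The corollary concerns only the deduction in [1]. It does not contradict recoverability from subgaussian measurements, which can be obtained from the covering bound in Appendix B.

## 5. Conclusion

Under the hypotheses of Theorem 1, and for fixed mode size and distortion, we determined the number of measurements needed for the CP tensor R.I.P. up to a constant factor. It is of order $\log\tau$ while $\tau\le2^{N/4}$, and it saturates at order $N\log N$ by $\tau=2^{N/2}$.

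We have not determined the optimal dependence on $\delta$, or whether the factor $\log\log(F/\delta)$ is needed. The additive term $FI^2\log I$ leaves a further gap when $I$ and $N$ are both large and $\tau$ is small.

## Appendix A. Proof of Proposition 1

For a bounded set $Y$ in Euclidean space, let $\omega(Y)=\mathbb E\sup_{y\in Y}|\langle\xi,y\rangle|$, where $\xi$ is a standard Gaussian vector. We use the following consequences of Dudley's inequality and the matrix deviation inequality [14, Chapters 8–9].

**Lemma 2.** *(a) Let $D\ge1$. If a set $Y$ of unit vectors can be covered by $(e/\varepsilon)^D$ balls of radius $\varepsilon$ for every $0<\varepsilon\le1$, then $\omega(Y)\le C\sqrt D$.*

*(b) For every bounded $Y$ and every $M\ge1$, some matrix $G$ with $M$ rows satisfies $\big|\|Gy\|-\|y\|\big|\le C\omega(Y)/\sqrt M$ on $Y$.*

**The Clifford product.** Let $\mathrm{Cl}_I$ be the real algebra generated by $\mathbb R^I$ subject to $xy+yx=2\langle x,y\rangle$. Declare its basis $e_{i_1}\cdots e_{i_j}$, with $j\ge0$ and $i_1<\dots<i_j$, to be orthonormal.

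Left or right multiplication by $e_i$ is a signed permutation and an involution, so it is symmetric. Multiplication by $x\in\mathbb R^I$ is therefore symmetric with square $\|x\|^2$. Thus

$$\|xa\|=\|ax\|=\|x\|\,\|a\|\qquad(a\in\mathrm{Cl}_I).\tag{4}$$

Products of unit vectors form the group $\mathrm{Pin}(I)$. Conjugation by this group preserves the unit sphere of $\mathbb R^I$. The group maps onto $O(I)$ with kernel $\{\pm1\}$, and unit vectors map to reflections [15, §I.2]. Every orthogonal matrix is a product of at most $I$ reflections. Hence every element of $\mathrm{Pin}(I)$ is, up to sign, a product of at most $I$ unit vectors.

**The map.** Define a linear map $T$ by the multilinear formula

$$T(x_1\otimes\cdots\otimes x_N)=\binom Lk^{-1/2}\bigoplus_{S\subseteq[L],\,|S|=k}\Big(\bigotimes_{n\in S}x_n\Big)\otimes\prod_{n\in[N]\setminus S}x_n,$$

where Clifford products are taken in increasing order of the index. Let $Z$ be the image of the unit rank-one tensors. By (4), it consists of unit vectors.

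Consider two unit rank-one terms satisfying (3), with absolute cosines $\gamma_n$. By Maclaurin's inequality, the inner product of their images has absolute value at most

$$\binom Lk^{-1}\sum_{S}\prod_{n\in S}\gamma_n\le\mu^k.$$

The inner product of the terms themselves has absolute value at most $\mu^L\le\mu^k$. Normalize $\|\lambda\|=1$ and put $\eta=\delta/10$. Gershgorin's theorem, applied to the two Gram matrices, gives

$$\|X\|^2,\ \|TX\|^2\in[1-\eta,1+\eta].\tag{5}$$

**The size of $Z$.** For unit vectors $x_n$, put

$$g=x_1\cdots x_N,\qquad h_n=x_1\cdots x_{n-1},\qquad v_n=h_nx_nh_n^{-1}.$$

Each $v_n$ is a unit vector. Left multiplication by $v_n$ deletes $x_n$ from any product beginning with $x_1\cdots x_n$. Deleting the indices of $S$ in decreasing order, we obtain

$$\prod_{n\in[N]\setminus S}x_n=\Big(\prod_{n\in S}v_n\Big)g.$$

Thus a point of $Z$ is determined by $x_1,\dots,x_L$, $v_1,\dots,v_L$ and $g$. Each summand involves only $2k$ of these vectors, together with $g$.

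For $0<\rho\le1$, the unit sphere has a $\rho$-net of size at most $(3/\rho)^I$. Approximate each of the $2L$ vectors within $\varepsilon/(3k)$. Write $g$ as a signed product of at most $I$ unit vectors, and approximate each of those within $\varepsilon/(3I)$. By (4) and telescoping, every summand moves by at most $\varepsilon$, and so does the normalized direct sum. Hence $Z$ is covered by

$$2(I+1)(9k/\varepsilon)^{2LI}(9I/\varepsilon)^{I^2}$$

balls of radius $\varepsilon$. Lemma 2(a) gives $\omega(Z)^2\le CI(L\log(2k)+I\log I)$.

**Compression.** Since $\|\lambda\|_1\le\sqrt F$, the set $Y$ of vectors $TX$ in (5) has $\omega(Y)\le\sqrt F\,\omega(Z)$. Lemma 2(b) gives a matrix $G$ with the stated number of rows and error at most $\eta$ on $Y$. For $\Phi=GT$,

$$\frac{1-2\eta}{1+\eta}\le\frac{\|\Phi X\|}{\|X\|}\le\frac{1+2\eta}{1-\eta}.$$

Squaring gives (2). ∎

## Appendix B. Proof of Proposition 2

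Warren's theorem [12] states that $m\ge p$ real polynomials of degree at most $N$ in $p$ variables have at most $(4eNm/p)^p$ strict sign patterns. A linear functional of a tensor of rank at most $F$ is such a polynomial in the $p=FIN$ entries of its factors.

Take $P$ unit tensors of rank at most $F$ at mutual distances at least $\varepsilon\in(0,1]$. Put $u=(\log P)/p$, and suppose that $u\ge1$. A random hyperplane through the origin separates any given pair with probability at least $\varepsilon/\pi$. By a union bound, some $m=\lceil2\pi\varepsilon^{-1}\log P\rceil$ hyperplanes give the $P$ tensors distinct strict sign patterns.

Warren's theorem now gives $e^u\le CNu/\varepsilon$, so $u\le2\log(CN/\varepsilon)$. In all cases, therefore,

$$\log P\le Cp\,\log N\,\log(e/\varepsilon).$$

A maximal separated set is a net. Apply Lemma 2 with error $\delta/3$. ∎

## Appendix C. Proof of Proposition 3

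Put

$$r=\max\{1,\lfloor F/3\rfloor\},\qquad J=I-r,\qquad d=I-2r+1,\qquad m=\beta d.$$

Then $2r\le F$, $r\ge F/5$ and $d\ge I/3$. Let $\Phi$ have $M$ rows and the $\delta$-R.I.P. on $\mathcal S_{F,\tau}$. It suffices to prove $M\ge rm$.

We will construct $r$ tensors that depend continuously on $q=(q_1,\dots,q_r)\in(\mathbb S^{m-1})^r$ and whose measurements are always linearly independent.

**Step 1: a rank condition.** We claim that there are $J\times m$ matrices $B_{n,f}$ such that the matrices $\Theta_n=[B_{n,1}q_1,\dots,B_{n,r}q_r]$ satisfy

$$\sum_{n=1}^N\operatorname{rank}\Theta_{n,S}\ge(N-\beta)|S|+1\tag{6}$$

for all $q$ and all nonempty $S\subseteq[r]$. Here $\Theta_{n,S}$ consists of the columns indexed by $S$.

Fix $S$ of size $\ell$. For $j\ge1$, the $J\times\ell$ matrices of rank $\ell-j$ have codimension $j(J-\ell+j)\ge jd$. The tuples $(\Theta_{n,S})_n$ violating (6) therefore have codimension at least $\beta\ell d=m\ell$.

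For fixed $q$, the map $B\mapsto(\Theta_{n,S})_n$ is linear and onto, so the violating $B$ also have codimension at least $m\ell$. The vectors $(q_f)_{f\in S}$ range over a set of dimension only $(m-1)\ell$. Hence the semialgebraic set of those $B$ that violate (6) for some $q$ has positive codimension. There are finitely many $S$, which proves the claim.

**Step 2: balancing the columns.** Fix $q$. For $w\in\mathbb R^r$, put $W=\operatorname{diag}(e^{w_1},\dots,e^{w_r})$ and

$$\Psi(w)=\sum_n\log\det(\mathrm{Id}+\Theta_nW\Theta_n^\top)-(N-\beta)\sum_fw_f.$$

By the Cauchy–Binet formula, the $n$th determinant equals

$$\sum_{S\subseteq[r]}\det(\Theta_{n,S}^\top\Theta_{n,S})\exp\Big(\sum_{f\in S}w_f\Big).\tag{7}$$

The positive terms correspond to the independent sets of columns, including the empty set.

The Hessian of the logarithm of (7) is the covariance matrix of the indicator vector of $S$, when $S$ is drawn with these weights. By (6), each singleton is independent for some $n$. So $\Psi$ has a positive definite Hessian.

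Next, scan the columns with $w_f>0$ in decreasing order of $w_f$, and keep each one that is independent of its predecessors. The resulting independent set $S$ has

$$\sum_{f\in S}w_f=\int_0^\infty\operatorname{rank}\Theta_{n,\{f:\,w_f>t\}}\,dt.$$

Keep only this term in (7), sum over $n$, and use (6). With $w_f^\pm$ denoting positive and negative parts, we get

$$\Psi(w)\ge\max_fw_f^++(N-\beta)\sum_fw_f^--C_q\ge\|w\|_\infty-C_q,$$

where $C_q$ does not depend on $w$. Thus $\Psi$ has a unique minimizer, which is continuous in $q$ by the implicit function theorem.

At this minimizer, define

$$U_n=(\mathrm{Id}+\Theta_nW\Theta_n^\top)^{-1/2}\Theta_nW^{1/2}.$$

Let $u_{n,f}$ be its columns, and put $p_{n,f}=\|u_{n,f}\|^2$. The definition of $U_n$ and the equation $\nabla\Psi=0$ give

$$\|U_n\|\le1,\qquad\sum_np_{n,f}=N-\beta\quad\text{for every }f.\tag{8}$$

Negating $q_f$ leaves $\Psi$ unchanged. It therefore negates column $f$ of every $U_n$ and fixes the other columns.

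**Step 3: well-conditioned tensors.** Using $\mathbb R^I=\mathbb R^r\oplus\mathbb R^J$, set

$$x_f^\pm=\bigotimes_{n=1}^N\frac{(e_f,\pm u_{n,f})}{\sqrt2}.$$

The $n$th factor $A_n$ of these $2r$ terms satisfies $A_nA_n^\top=\operatorname{diag}(\mathrm{Id},U_nU_n^\top)$, so $\|A_n\|=1$. By (8) and the inequality $1+p\ge2^p$ on $[0,1]$,

$$\nu_f^2:=\|x_f^\pm\|^2=\prod_n\frac{1+p_{n,f}}2\ge2^{-\beta}.$$

We claim that, for all real coefficients,

$$\Big\|\sum_f(\alpha_fx_f^++\alpha_f'x_f^-)\Big\|^2\ge\frac14\sum_f(\alpha_f^2+\alpha_f'^2)\nu_f^2.\tag{9}$$

Split the tensor space into orthogonal blocks according to the set $Q\subseteq[N]$ of modes that lie in $\mathbb R^J$. In a block with $Q\ne[N]$, terms with different $f$ are orthogonal. So the left side of (9) is at least

$$2^{-N}\sum_f\sum_{Q\ne[N]}\big(\alpha_f+(-1)^{|Q|}\alpha_f'\big)^2\prod_{n\in Q}p_{n,f}.$$

Fix $f$. Since $\beta\le N/2$, (8) gives an index $n_1$ with $p_{n_1,f}\ge1/2$. Choose any $n_2\ne n_1$, and pair each $Q$ avoiding both indices with $Q\cup\{n_1\}$. Each pair contributes at least $(\alpha_f^2+\alpha_f'^2)\prod_{n\in Q}p_{n,f}$ to the inner sum. These products add up to

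$$\prod_{n\ne n_1,n_2}(1+p_{n,f})\ge2^N\nu_f^2/4.$$

This proves (9).

Put $z_f=(x_f^+-x_f^-)/\nu_f$. Consider a nonempty sum $\sum_{f\in S}\lambda_fz_f$ with $1/(5r)\le|\lambda_f|\le1$, and absorb the scalars $\pm\lambda_f/\nu_f$ into the first factor. The numerator of $\kappa$ is then at most $2^{\beta/2}$. By (9), the denominator is at least $1/(10r)$. Hence $\kappa\le5F2^{\beta/2}<\tau$, and (2) applies to the sum.

**Step 4: the obstruction.** We show that the vectors $y_f(q)=\Phi z_f$ are linearly independent. Take coefficients with $\max_f|\lambda_f|=1$, and let $S=\{f:|\lambda_f|\ge1/(5r)\}$. By (2) and (9),

$$\Big\|\sum_{f\in S}\lambda_fy_f\Big\|\ge\sqrt{\frac{1-\delta}2}\ge\frac12.$$

The R.I.P. on rank-one tensors gives $\|y_f\|\le2\sqrt{1+\delta}\le\sqrt6$. The remaining terms thus have total norm at most $\sqrt6/5<1/2$, and the full sum is nonzero.

Each $y_f$ is continuous, odd in $q_f$, and even in the other variables. Over $(\mathbb{RP}^{m-1})^r$, the maps $tq_f\mapsto ty_f(q)$ therefore embed the direct sum of the $r$ tautological line bundles in the trivial bundle of rank $M$. The orthogonal complement has rank $M-r$. By the Whitney product formula [16], its total Stiefel–Whitney class is

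$$\prod_{f=1}^r(1+\zeta_f)^{-1}=\prod_{f=1}^r(1+\zeta_f+\dots+\zeta_f^{m-1})$$

in the cohomology ring $\mathbb F_2[\zeta_1,\dots,\zeta_r]/(\zeta_1^m,\dots,\zeta_r^m)$.

This class is nonzero in degree $r(m-1)$. Stiefel–Whitney classes vanish above the rank of the bundle, so $M-r\ge r(m-1)$. ∎

## Appendix D. Proof of Proposition 4

Let $\Phi$ have $M$ rows and the $\delta$-R.I.P. on $\mathcal S_{F,\tau}$. Put $r=\lfloor F/2\rfloor$ and $J=I-r$, so that $r\ge F/3$ and $J\ge I/2\ge r$.

Consider tuples $U=(U_1,\dots,U_N)$ of $J\times r$ matrices with $U_1=0$ and $\|U_n\|\le1/2$. Denote their columns by $u_{n,f}$, and define

$$x_f=\bigotimes_n\frac{(e_f,u_{n,f})}{\sqrt{1+\|u_{n,f}\|^2}},\qquad X=\sum_{f=1}^r x_f.$$

The $x_f$ are orthonormal, because their first factors are. Let a second tuple $V$ define $y_f$ and $Y$ in the same way. Call $f$ *far* if $\sum_n\|u_{n,f}-v_{n,f}\|^2\ge8s$, and *near* otherwise.

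**Step 1: separation.** We show that

$$\|\Phi X-\Phi Y\|^2\ge r/10\quad\text{if at least $r/2$ indices are far.}\tag{10}$$

The difference $X-Y$ need not lie in $\mathcal S_{F,\tau}$, so we estimate the diagonal and off-diagonal inner products separately.

For $S\subseteq[r]$, write $X_S=\sum_{f\in S}x_f$ and $Y_{S^c}=\sum_{f\notin S}y_f$. The tensors $X_S\pm Y_{S^c}$ have $r$ orthonormal terms. Their factors have squared norm at most $1+\|U_n\|^2+\|V_n\|^2\le3/2$. Since $s\le N/3$, we get $\kappa^2\le(3/2)^N<\tau^2$.

In particular, (2) applies to $X$ and $Y$. By polarization, it also gives $4\langle\Phi X_S,\Phi Y_{S^c}\rangle\le2\delta r$. Averaging over all $S$ yields

$$\sum_{f\ne f'}\langle\Phi x_f,\Phi y_{f'}\rangle\le2\delta r.$$

Now let $f$ be far, and let $\gamma_n>0$ be the inner product of the $n$th factors of $x_f$ and $y_f$. Then

$$1-\gamma_n\ge\frac{1-\gamma_n^2}2\ge\frac{\|u_{n,f}-v_{n,f}\|^2}{2(5/4)^2}\ge\frac{\|u_{n,f}-v_{n,f}\|^2}4.$$

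Hence $\sum_n(1-\gamma_n)\ge2s$, and $\langle x_f,y_f\rangle\le e^{-2s}<1/2$. The tensors $x_f\pm y_f$ have

$$\kappa^2=\frac{\prod_n(1+\gamma_n)}{1-\prod_n\gamma_n}\le2^{N+1}e^{-s}<\tau^2.$$

Polarization gives $\langle\Phi x_f,\Phi y_f\rangle\le1/2+\delta$. For near $f$, the R.I.P. on rank-one tensors bounds this inner product by $1+\delta$.

Altogether, $\langle\Phi X,\Phi Y\rangle\le(3/4+3\delta)r$. Therefore $\|\Phi X-\Phi Y\|^2\ge(1/2-8\delta)r$, which proves (10).

**Step 2: counting.** Draw $U_2,\dots,U_N$ and $V_2,\dots,V_N$ independently. Each is a matrix of independent centered Gaussians of variance $\sigma^2=1/(64J)$, conditioned to have norm at most $1/2$. Before conditioning, the expected norm is at most $\sigma(\sqrt J+\sqrt r)\le1/4$. By Markov's inequality, conditioning multiplies the density of $U$ by at most $2^N$.

Put $D=(N-1)J$. A ball of radius $\rho$ in $\mathbb R^D$ has volume at most $(2\pi e\rho^2/D)^{D/2}$. So, for fixed $V$ and unconditioned $U$, the indices are near independently, each with probability at most

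$$\Big(\frac{8es}{\sigma^2D}\Big)^{D/2}\le\Big(\frac{3000s}N\Big)^{D/2}.$$

If $K\ge3000$, a union bound gives, under the conditioned law,

$$\Pr(\text{at least $r/2$ indices are near})\le2^{N+r}(3000s/N)^{Dr/4}.\tag{11}$$

On the other hand, $\Phi X$ and $\Phi Y$ are independent and identically distributed in the ball of radius $\sqrt{2r}$ in $\mathbb R^M$. Partition this ball into at most $e^{CM}$ cells of diameter less than $\sqrt{r/10}$. By Cauchy–Schwarz, the two vectors fall in the same cell with probability at least $e^{-CM}$. By (10), this forces the event in (11). Hence

$$CM\ge\frac{Dr}4\log\frac N{3000s}-(N+r)\log2.$$

We have $N+r\le4Dr$ and $Dr\ge FIN/12$. For a sufficiently large absolute constant $K$, it follows that $M\ge cFIN\log(eN/s)$. ∎
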